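# Safe pursuit with an unknown obstacle speed: exact price, optimal safeguard and sensitivity to noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—Barrier-based safeguards tolerate a matched disturbance of unknown size, but their barrier functions typically contain a known bound $\eta$ on the obstacle's speed. This paper determines the cost, in peak input, of removing that knowledge. We consider one moving ball and a pursuer modeled as an integrator chain of order $m\ge2$ without velocity constraints. The lower bounds cover all deterministic causal policies. Let the pursuer start at rest at a known gap $b_0$, and let $\eta$ be known only within a factor $\Lambda$. With exact position measurements, the best ratio to the peak input of a pursuer that knows $\eta$ is exactly $(1+m^{-1/(m-1)}\ln\Lambda)^{m-1}$, or $1+\frac12\ln\Lambda$ for a double integrator. A reciprocal safeguard with a new barrier function comes arbitrarily close to this ratio. If nothing is known about $\eta$, a peak input of order $\eta^m\ln^k\eta$ is achievable if and only if $k>m-1$. Measurement noise of any size $\sigma>0$ changes the answer. No finite input bound depending on $\eta$ then covers all speeds, and the ratio is $\Theta(\Lambda^{m/\lceil b_0/(2\sigma)\rceil})$ whenever $b_0/(2\sigma)$ is not an integer.

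## I. Introduction

A pursuer in a pursuit-evasion (PE) task often shares its workspace with obstacles whose motion it cannot predict. Control barrier functions (CBFs) [2], [3] separate collision avoidance from the pursuit strategy. The safeguard of Cohen and Belta [4] does so by adding a barrier gradient to a nominal policy, which may still be learning.

Wang, Zhang, Xu, Wang and Guay [1] extended this safeguard to a disturbed second-order pursuer and a moving obstacle whose velocity is not measured. Their disturbance bound is unknown, while the obstacle's speed bound $\eta$ is known [1, Assumptions 1 and 2]. They observe that the safeguard law needs neither bound [1, Remark 3]. However, $\eta$ remains inside the barrier function, and it is used to pass from invariance of the barrier set to collision avoidance. It is natural to ask whether $\eta$ can be removed as cheaply as the disturbance bound.

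When the opponent's capability is known, safe sets follow from linear differential games [5]–[7], predictive CBFs [8] or reachability computations [9]. Recent certificates for uncertain or maneuvering obstacles [10], [11] also start from a description of what the obstacle can do, and [12] certifies a finite cumulative disturbance effort. Ganebnyi, Kumkov and Patsko [13] match the control level to an unknown disturbance level, but they treat a fixed terminal time and let the miss grow for large disturbances. Funnel and prescribed-performance controllers [14], [15] enforce hard constraints without disturbance bounds, and their inputs are bounded in each run. To our knowledge, the least possible growth of that input with the obstacle's speed has not been determined.

This paper determines it. We prescribe a *budget* $U(\eta)$, the peak input allowed if the obstacle turns out to have speed at most $\eta$, and ask which budgets a single safe policy can meet. The obstruction is an obstacle that keeps accelerating. Each speed range consumes part of the gap, and a safe policy must reserve room for all of them.

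Three contributions are made.

1. For exact position measurements, we find the critical gap of every budget for a pursuer starting at rest. For a double integrator in dimension at least two, we find the whole set of feasible initial states, up to the states of zero margin. This gives the exact price of not knowing $\eta$.
2. In contrast to [1], our safeguard needs no speed bound, and an unknown matched disturbance adds only its own size to the input. We also show that the best radius for following an evader of unknown speed, from rest at its position, is between one and eight times the critical gap.
3. For noisy measurements and a pursuer starting at rest, we show that the logarithmic price becomes a power law. We find its exponent, except when the gap is a multiple of $2\sigma$. For budgets proportional to $\eta^m$, we also find the exact rate at which the critical gap grows with $\ln\Lambda$.

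Several tools are borrowed. Lemma 3 is classical aiming at the zero-effort miss [6], [7], and Lemma 4 is a funnel controller [14]. Minimizing over a prediction horizon to obtain a CBF follows [8]. Logarithmic prices for an unknown scale occur in online trading [16] and adaptive estimation [17], and our noise filter resembles the nested estimators of [17]. Hiding a fast signal in bounded noise is familiar from differentiation [18].

***Notations:*** The Euclidean norm is $\|\cdot\|$, the essential supremum of a signal is $\|\cdot\|_\infty$, and $a_+=\max\{a,0\}$. A path has *speed at most $\eta$* if it is $\eta$-Lipschitz.

## II. Preliminaries and problem formulation

### A. Pursuer and obstacle

The pursuer obeys
$$x_p^{(m)}=u_p+d,\qquad x_p\in\mathbb R^n,\quad m\ge2, \tag{1}$$
with state $z_p=\mathrm{col}(x_p,\dots,x_p^{(m-1)})$. The case $m=2$ is the robot simulated in [1], with its drift cancelled. The obstacle is a ball with center $x_o(t)$ and radius $r_o>0$. A *collision* occurs when $\|x_p-x_o\|<r_o$. The initial *gap* is $b_0=\|x_p(0)-x_o(0)\|-r_o>0$. The pursuer is *at rest* if all derivatives in $z_p$ vanish.

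**Assumption 1.** The disturbance $d$ is measurable and bounded. No bound is available to the pursuer.

**Assumption 2.** The obstacle has speed at most $\eta$ for some unknown $\eta\in E$. The known range $E$ is either $[0,\eta_1]$ with $\eta_1>0$, or $[0,\infty)$.

**Assumption 3.** The pursuer knows $x_o(0)$ and its own state. It measures $y=x_o+e$, where $e$ is continuous and $\|e\|_\infty\le\sigma$ for a known $\sigma\ge0$.

A *policy* is any deterministic causal rule that produces a measurable input from these data. For $d=0$, causality means that records $y$ agreeing on $[0,t]$ give inputs agreeing a.e. on $[0,t]$. A policy may therefore learn, switch or differentiate $y$.

**Definition 1.** A *budget* is a nondecreasing function $U:E\to(0,\infty)$. A policy *respects* $U$ if
$$\|u_p\|_\infty\le U(\eta)+\|d\|_\infty \tag{2}$$
for every $\eta\in E$, every obstacle of speed at most $\eta$, and all admissible $d$ and $e$. The budget is *feasible* from a given initial state if some policy respects it and never collides.

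For $0<\eta_0\le\eta_1$ and $\Lambda=\eta_1/\eta_0$, the *power budget* is
$$U_c(\eta)=c\max\{\eta,\eta_0\}^m,\qquad \eta\in[0,\eta_1]. \tag{3}$$
Theorem 3 shows that an undisturbed pursuer at rest that knows $\eta$ needs peak input $c_*\eta^m$, where
$$c_*=(m-1)!\Big(\frac{m-1}{m\,b_0}\Big)^{m-1}.$$
We therefore define the *price* of not knowing $\eta$ as
$$\mathcal P_\sigma(\Lambda)=\inf\{c/c_*:\ U_c\text{ is feasible from rest at gap }b_0\}. \tag{4}$$

**Problem 1.** Under Assumptions 1–3, find the feasible budgets and the price (4).

### B. Clearance of a budget

Let $\kappa(\tau)=\tau^{m-1}/(m-1)!$. The position reached after time $T$ without input is $P(z_p,T)=\sum_{i=0}^{m-1}x_p^{(i)}T^i/i!$. Along (1),
$$\frac{d}{dt}P(z_p(t),T-t)=\kappa(T-t)\,x_p^{(m)}(t). \tag{5}$$
For a budget $U$, define
$$\Psi(\tau)=\sup_{\eta\in E}\{\eta-\kappa(\tau)U(\eta)\},\qquad \Phi(T)=\int_0^T\Psi\,d\tau,\qquad \Delta(U)=\int_0^\infty\Psi_+\,d\tau. \tag{6}$$
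Thus $\Psi(\tau)$ is the best rate at which the obstacle can reduce the predicted miss with time $\tau$ to go. We call $\Delta(U)$ the *clearance* of $U$.

Put $g(\eta)=(\eta/U(\eta))^{1/(m-1)}$ on $E$ and $g=0$ beyond $E$. Let
$$\bar g(s)=\sup_{\eta\ge s}g(\eta),\qquad I(U)=\int_0^\infty g\,d\eta,\qquad \bar I(U)=\int_0^\infty\bar g\,ds.$$

**Lemma 1.** (i) If $\Delta=\infty$, then $\Phi(T)=\infty$ for all $T>0$. Otherwise $\Phi$ is finite, continuous and concave, has maximum $\Delta$, and satisfies $\Phi(T)\le C(1+T)-U(0)T^m/m!$ for some $C$.

(ii) One has $\frac{m-1}{4}\bar I\le\Delta\le(m-1)\bar I$ and $I\le\bar I\le6I$.

*Proof.* The function $\Psi$ is nonincreasing. If $\Phi(T_1)<\infty$ for some $T_1>0$, then $\Psi(T_1)<\infty$, and
$$\Psi(\tau)\le\Psi(T_1)-(\kappa(\tau)-\kappa(T_1))U(0)\qquad(\tau\ge T_1).$$
This proves (i).

Next, $\Psi(\tau)>s$ exactly when $\kappa(\tau)<\sup_\eta(\eta-s)/U(\eta)$. Integrating the lengths of these level sets gives
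$$\Delta(U)=\int_0^\infty\Big[(m-1)!\,\sup_{\eta\in E}\frac{(\eta-s)_+}{U(\eta)}\Big]^{\frac1{m-1}}ds. \tag{7}$$
The upper bound on $\Delta$ follows from $(m-1)!\le(m-1)^{m-1}$. Restricting to $\eta\ge ms/(m-1)$, where $\eta-s\ge\eta/m$, gives
$$\Delta\ge(m-1)\big[(m-1)!/m^m\big]^{1/(m-1)}\bar I.$$
The lower bound follows because $m^m/(m-1)!=\prod_{j=1}^{m-1}(1+1/j)^{j+1}\le4^{m-1}$.

Finally, $g(a)\ge g(\eta)/2$ for $a\in[\eta/2,\eta]$. Hence $\bar g(s)\le3\int_{s/2}^\infty g(a)\,da/a$, and integration in $s$ yields $\bar I\le6I$. ∎

### C. Auxiliary lemmas

**Lemma 2.** Let a policy respect $U$, and let $d=0$. Suppose the record $y$ on $[0,t]$ could come from an obstacle that starts at $x_o(0)$ and has speed at most $\eta\in E$. Then $\|u_p\|\le U(\eta)$ a.e. on $[0,t]$.

*Proof.* Freeze that obstacle and its measurement error after time $t$. Then apply (2) and causality. ∎

**Lemma 3.** Let $d=0$, let $y$ be a fixed causal function of the obstacle's path, and let $\lambda,F\ge0$ be bounded and measurable on $[0,T]$. Suppose every path with $\|\dot x_o(t)\|\le\lambda(t)$ produces $\|u_p(t)\|\le F(t)$ a.e. Put
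$$R(t)=r_o+\int_t^T[\lambda(s)-\kappa(T-s)F(s)]\,ds.$$
If $R>0$ on $[0,T]$ and $\|P(z_p(0),T)-x_o(0)\|<R(0)$, then one such path collides at time $T$.

*Proof.* Let $\zeta(t)=P(z_p(t),T-t)-x_o(t)$. For a partition $(t_j)$ of $[0,T]$, let $\ell_j$ and $a_j$ be the integrals of $\lambda$ and $\kappa(T-\cdot)F$ over $[t_j,t_{j+1}]$. Choose the partition so fine that every $a_j<\min R$.

On the $j$th interval, move the obstacle by $\min\{\ell_j,\|\zeta(t_j)\|\}$ in the direction of $\zeta(t_j)$. Causality makes this recursion well defined. By (5),
$$\|\zeta(t_{j+1})\|\le(\|\zeta(t_j)\|-\ell_j)_++a_j.$$
Since $R(t_{j+1})=R(t_j)-\ell_j+a_j$, induction gives $\|\zeta(t_j)\|<R(t_j)$. At time $T$ this reads $\|x_p-x_o\|<r_o$. ∎

**Lemma 4.** Let $\varepsilon>0$, and let $\mathcal N(q)=q/(\varepsilon-\|q\|)$ for $\|q\|<\varepsilon$.

(i) For bounded $w$, the solution of $\dot q=-\mathcal N(q)+w$, $q(0)=0$, is global and satisfies $\|\mathcal N(q)\|\le\|w\|_\infty$.

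(ii) Let $x_v$ be a trajectory generated online from the pursuer's initial state. There is a feedback for (1) such that
$$\|x_p-x_v\|\le\varepsilon,\qquad\|\dot x_p-\dot x_v\|\le2\varepsilon,\qquad\|u_p-x_v^{(m)}\|\le\|d\|_\infty+3^m\varepsilon.$$

*Proof.* For (i), note that $\|q\|$ decreases whenever $\|\mathcal N(q)\|>\|w\|_\infty$.

For (ii), write $D=d/dt$, $\tilde x=x_p-x_v$, $q=(D+1)^{m-1}\tilde x$ and $L=\sum_{j=1}^{m-1}\binom{m-1}{j-1}\tilde x^{(j)}$. The input $u_p=x_v^{(m)}-L-\mathcal N(q)$ gives $\dot q=-\mathcal N(q)+d$. The filters $(D+1)^{-1}$ and $D(D+1)^{-1}$ have $L_\infty$ gains at most $1$ and $2$. Hence $\|\tilde x^{(j)}\|\le2^j\varepsilon$ for $j<m$, and $\|L\|\le3^m\varepsilon$. ∎

## III. Solutions with exact position measurements

Throughout this section, $\sigma=0$.

### A. Lower bound for all policies

Define the *margin* of a state by
$$M(z_p,x_o)=\inf_{T\ge0}\{\|P(z_p,T)-x_o\|-r_o-\Phi(T)\}. \tag{8}$$

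**Theorem 1.** Suppose the initial margin is negative. Then every policy that respects $U$ collides, with $d=0$, with an obstacle that satisfies Assumption 2 and stops after finite time. If $I(U)=\infty$, this holds from every initial state, and the collision can be forced at any prescribed time $T>0$.

*Proof.* Given in Appendix A. ∎

**Remark 1.** The last assertion also holds for $\ddot x_p=f(z_p)+g_p(z_p)(u_p+d)$ with $f$ of linear growth and $g_p$ bounded. For $d=0$, Gronwall's inequality gives $\|\ddot x_p\|\le CU(\eta)$ on $[0,T]$, with $C$ independent of $\eta$. The proof uses no other property of the plant, and $I(CU)=\infty$. Further constraints, such as the velocity constraint in [1], can only make a budget harder to meet.

### B. Design of the safeguard control $u_s$

Let $\Delta(U)<\infty$. For a unit vector $\nu$, define
$$h_\nu(z_p,x_o)=\min_{T\ge0}\{\nu^\top(P(z_p,T)-x_o)-r_o-\Phi(T)\},\qquad u_s=\mu(h_\nu)\,\nu. \tag{9}$$
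Here $\mu:(0,\infty)\to[0,\infty)$ is locally Lipschitz and nonincreasing, with $\mu(0^+)=\infty$. The energy function $1/h$ used in [1] corresponds to $\mu(h)=\tilde K/h^2$. The pursuer applies $u_p=u_s+u_n$, where $u_n$ collects any nominal, learning or robust terms.

**Theorem 2.** Let $\Delta(U)<\infty$, let $w=u_n+d$ be bounded and measurable, and let the initial value $h_\nu(0)$ be positive. Suppose $x_o$ is continuous and, for some $\eta\in E$,
$$\nu^\top(x_o(t)-x_o(s))\le\eta\,(t-s)\qquad(0\le s\le t). \tag{10}$$
Then the feedback (9) is locally Lipschitz on $\{h_\nu>0\}$ and the solution is global. Moreover, $\nu^\top(x_p-x_o)>r_o$ at all times, and
$$\|u_s\|_\infty\le\max\{\mu(h_\nu(0)),\ U(\eta)+\|w\|_\infty\}. \tag{11}$$

*Proof.* Given in Appendix B. ∎

With $u_n=0$ and $\mu(h_\nu(0))\le U(0)$, this policy respects $U$. It estimates neither $\eta$ nor $d$.

**Remark 2.** The function $\mu$ may vanish for $h\ge\varepsilon$, so that $u_n$ acts alone outside a thin layer. For an obstacle of speed at most $\eta$, one may also replace $\nu$ at sampling instants by any direction with a larger $h_\nu$. Safety and (11) then follow interval by interval. For $m=2$, the level-set computation behind (7) gives
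$$h_\nu=\nu^\top(x_p-x_o)-r_o-\int_{\nu^\top\dot x_p}^\infty\ \sup_{\eta\in E}\frac{(\eta-s)_+}{U(\eta)}\,ds.$$
For the power budget, the integrand is $1/(4cs)$ on $[\eta_0/2,\eta_1/2]$. This barrier is thus logarithmic in the velocity there, whereas the barrier in the example of [1] is affine in it.

### C. The exact price

**Theorem 3.** Let $\sigma=0$.

(i) From rest, $U$ is feasible if $b_0>\Delta(U)$ and infeasible if $b_0<\Delta(U)$.

(ii) If $m=2$ and $n\ge2$, then $U$ is feasible from every state with $M>0$ and from no state with $M<0$.

(iii) From rest, with $d=0$ and a known bound $\eta>0$, the infimal peak input is $c_*\eta^m$. The price of not knowing $\eta$ is
$$\boxed{\ \mathcal P_0(\Lambda)=\Big(1+m^{-\frac1{m-1}}\ln\Lambda\Big)^{m-1}.\ } \tag{12}$$

(iv) If $E=[0,\infty)$, some constant multiple of $U$ is feasible from rest if and only if
$$\int_1^\infty\Big(\frac{\eta}{U(\eta)}\Big)^{\frac1{m-1}}d\eta<\infty.$$
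In particular, growth of order $\eta^m\ln^k\eta$ is achievable exactly when $k>m-1$.

*Proof.* Given in Appendix C. ∎

### D. Staying with the evader

The safeguard may retreat indefinitely. We now show that requiring the pursuer to stay near a moving point changes only a constant.

Replace the obstacle by an evader $x_e$ whose position is measured exactly and whose speed is at most an unknown $\eta\in E$. Interpret (2) with this $\eta$, and let the pursuer start at rest at $x_e(0)$. Let $\rho(U)$ be the infimum of the bounds on $\|x_p-x_e\|_\infty$ that a policy respecting $U$ can guarantee.

**Theorem 4.** For every $m\ge2$, $n\ge1$ and budget $U$,
$$\Delta(U)\le\rho(U)\le8\Delta(U).$$
Any radius above $8\Delta(U)$ can be guaranteed together with $\|\dot x_p\|\le\eta+\varepsilon$, for any prescribed $\varepsilon>0$.

*Proof.* Given in Appendix D. ∎

**Remark 3.** Let $x_e$ be an evader, or the output of a kinematic planner, that keeps a fixed distance greater than $8\Delta(U)$ from all obstacles. Theorem 4 then gives safety among any number of obstacles, with the budget charged at the speed of $x_e$.

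## IV. Sensitivity to measurement noise

In this section $\sigma>0$, and the pursuer starts at rest.

### A. Fixed gap

A fast obstacle can advance by $2\sigma$ before the record rules out a slower one. It can do this again each time it increases its speed.

**Theorem 5.** Let $\sigma>0$, let the pursuer start at rest, and let $0=\lambda_0<\lambda_1<\dots<\lambda_N$ lie in $E$, with $N\ge1$.

(i) Suppose $2\sigma N>b_0$. Put $\delta=\min\{2\sigma N-b_0,r_o\}$ and $C_1=\delta/(N(b_0+\delta)^m)$. If $U(\lambda_{j-1})\le C_1\lambda_j^m$ for $1\le j\le N$, then $U$ is infeasible.

(ii) Suppose $b_1=b_0-2\sigma(N-1)>0$ and $E=[0,\lambda_N]$. Put $C_2=(m-1)!\,(N/b_1)^{m-1}$. If $U(\lambda_{j-1})\ge C_2\lambda_j^m$ for $1\le j\le N$, then $U$ is feasible.

(iii) No budget on $E=[0,\infty)$ is feasible. If $b_0/(2\sigma)$ is not an integer and $N=\lceil b_0/(2\sigma)\rceil$, then for all $\Lambda>1$,
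$$\frac{C_1}{c_*}\Lambda^{m/N}\le\mathcal P_\sigma(\Lambda)\le\frac{C_2}{c_*}\Lambda^{m/N}. \tag{13}$$

*Proof.* Given in Appendix E. ∎

### B. Fixed budget

For small noise, the power law (13) matters only at very large $\Lambda$. Small noise is better measured by fixing $c$ and asking how fast the critical gap grows with $\ln\Lambda$. Without noise, Appendix C shows that this slope is
$$\gamma_0=\frac{m-1}{m}\Big(\frac{(m-1)!}{mc}\Big)^{\frac1{m-1}}.$$

**Theorem 6.** Let $\sigma>0$ and
$$\gamma_\sigma=\min_{a>0}\Big\{\frac{2\sigma}{a}+\gamma_0\Big(\frac{e^a-1}{a}\Big)^{\frac m{m-1}}\Big\}. \tag{14}$$
There is a constant $A$, depending only on $m$, $c$ and $\sigma$, with the following property. From rest, $U_c$ is feasible if $b_0>\gamma_\sigma\ln\Lambda+A$ and infeasible if $b_0<\gamma_\sigma\ln\Lambda-A$.

*Proof.* Given in Appendix F. ∎

**Remark 4.** Expanding (14) as $\sigma\to0$ gives
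$$\gamma_\sigma=\gamma_0+2\sqrt{\tfrac{m}{m-1}\gamma_0\sigma}+O(\sigma).$$
Noise therefore costs order $\sqrt\sigma$ for each unit of $\ln\Lambda$. Inflating the obstacle by a fixed multiple of $\sigma$ does not preserve the budget. The policy behind Theorem 5(ii) is the safeguard (9) with a prefilter. The policy behind Theorem 6 is a pure escape maneuver, used only to show that the slope is exact.

## V. Numerical example

All values below come from the formulas above. Take $m=2$ and the initial geometry of [1], namely $x_p(0)=(0,0)$ at rest, $x_o(0)=(10,10)$ and $r_o=5$ m. Then $b_0\approx9.14$ m and $c_*=1/(2b_0)$.

Let $\eta_0=1$ m/s and $\eta_1=16$ m/s. By (12), the price is $1+\frac12\ln16\approx2.386$.

| Speed bound $\eta$ (m/s) | 1 | 4 | 16 |
|---|---|---|---|
| Infimal peak input, $\eta$ known (m/s²) | 0.055 | 0.875 | 14.0 |
| Critical power budget, $\eta$ unknown (m/s²) | 0.131 | 2.09 | 33.4 |

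A simple obstacle nearly attains this price. It heads for the pursuer at speeds $1,2,4,8,16$ in turn. Let $v$ be the bound on the pursuer's speed given by $\dot v=c\eta^2$, $v(0)=0$, where $\eta$ is the current speed. The obstacle doubles its speed when $v=2\eta/3$, and keeps the last speed until $v=16$.

While $v/\eta$ rises from $p$ to $p'$, the gap shrinks by at least $[(1-p)^2-(1-p')^2]/(2c)$. The total loss is at least
$$\frac1{2c}\Big(\frac89+3\cdot\frac13+\frac49\Big)=\frac{7}{6c}.$$
Safety thus requires $c/c_*\ge7/3\approx2.333$.

At the critical value $c\approx0.1305$, the noise-free slope is $\gamma_0\approx1.92$ m. With $\sigma=0.1$ m, formula (14) gives $\gamma_\sigma\approx3.27$ m, attained near $a=0.275$. Ten centimeters of noise raise the slope by about 70%.

## VI. Conclusion

For an integrator chain starting at rest near a moving ball, the two bounds in [1] play different roles. The disturbance bound can be dropped at the additive cost $\|d\|_\infty$. Dropping the speed bound costs the factor (12) with exact measurements, and a power of the speed range with noisy ones. The exact feasible set of moving states for $m\ge3$, the best constant in Theorem 4, and the exponent at integer values of $b_0/(2\sigma)$ remain open.

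## Appendix A: Proof of Theorem 1

Choose $T$ with $\|P(z_p(0),T)-x_o(0)\|<r_o+\Phi(T)$. Since $b_0>0$, we have $T>0$. If $I(U)=\infty$, every $T>0$ qualifies by Lemma 1.

For a finite nonempty $S\subset E$, define $\Psi_S$ and $\Phi_S$ by restricting the supremum in (6) to $S$. Let $S$ increase to a countable set whose points $(\eta,U(\eta))$ are dense in the graph of $U$. Then $\Psi_S\uparrow\Psi$. By monotone convergence, the strict inequality holds with $\Phi_S(T)$ for some finite $S$.

Let $\eta_S(\tau)\in S$ attain $\Psi_S(\tau)$. If $\tau<\tau'$ have maximizers $\eta$ and $\eta'$, then
$$\kappa(\tau)\big(U(\eta)-U(\eta')\big)\le\eta-\eta'\le\kappa(\tau')\big(U(\eta)-U(\eta')\big).$$
This forces $U(\eta)\ge U(\eta')$, and then $\eta\ge\eta'$. Hence $\lambda(t)=\eta_S(T-t)$ is a nondecreasing step function.

Apply Lemma 2 at the end of each step. Every path with $\|\dot x_o\|\le\lambda$ then produces $\|u_p(t)\|\le U(\lambda(t))$ a.e. With $F=U(\lambda)$, the function in Lemma 3 is $R(t)=r_o+\Phi_S(T-t)$. It is concave and positive at both ends of $[0,T]$, so it is positive throughout. Lemma 3 gives a collision at time $T$, after which the obstacle stops. ∎

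## Appendix B: Proof of Theorem 2

By Lemma 1(i), $-\Phi(T)$ dominates every polynomial of degree $m-1$ as $T\to\infty$. The minimum in (9) is therefore finite and attained. As a minimum of affine functions, $h_\nu$ is a finite concave function, so it is locally Lipschitz.

Let $H(t,T)$ be the expression in braces in (9) along the solution, and let $h(t)=\min_TH(t,T)$. Suppose $\nu^\top x_p^{(m)}\ge U(\eta)$ a.e. on $[s,t]$. For $T\ge0$, put $T'=T+t-s$. Integrating (5) with terminal time $t+T$ and using (10) gives
$$H(t,T)-H(s,T')\ge\int_T^{T'}\big[\kappa(\tau)U(\eta)-\eta+\Psi(\tau)\big]\,d\tau\ge0.$$
Hence $h(t)\ge h(s)$ on any such interval.

Let $B$ be the right-hand side of (11), and suppose $\mu(h(t))>B$ at some time $t$. Let $s<t$ be the last earlier time with $\mu(h(s))\le B$. On $(s,t]$ we have
$$\nu^\top x_p^{(m)}\ge B-\|w\|_\infty\ge U(\eta).$$
Thus $h(t)\ge h(s)$ and $\mu(h(t))\le B$, a contradiction. This proves (11).

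Since $\mu(0^+)=\infty$, the function $h$ stays bounded away from zero. The input is bounded, so the solution is global. Taking $T=0$ in (9) gives $\nu^\top(x_p-x_o)-r_o\ge h>0$. ∎

## Appendix C: Proof of Theorem 3

**Part (i).** At rest, $M=b_0-\Delta$. If $\Delta<\infty$, this also equals $h_\nu$ for the direction $\nu$ of $x_p(0)-x_o(0)$. Apply Theorems 1 and 2.

**Part (ii).** Theorem 1 covers $M<0$. Let $M>0$, so that $\Delta<\infty$. Write $\xi=x_p(0)-x_o(0)$ and $v=\dot x_p(0)$. The convex function $\|\xi+Tv\|-r_o-\Phi(T)$ attains its minimum $M$ over $[0,\infty)$ at some $T_*$.

By the subdifferential sum rule, the norm has a subgradient $\nu$ at $\xi+T_*v$ such that $T_*$ also minimizes $\nu^\top(\xi+Tv)-r_o-\Phi(T)$. This minimum is again $M$, and $\|\nu\|\le1$.

If $\|\nu\|<1$, then $\xi+T_*v=0$, so $\xi$ and $v$ are collinear. Since $n\ge2$, adding a vector orthogonal to both makes $\nu$ a unit vector without changing the minimum. Hence $h_\nu=M>0$, and Theorem 2 applies.

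**Part (iii).** Put $\bar c=c/(m-1)!$, $s=\bar c^{1/(m-1)}\tau$ and $\varphi(p)=p-p^m$. For the budget $U_c$,
$$\Psi=\max_{\eta_0\le\eta\le\eta_1}\frac{\varphi(\eta s)}{s}.$$
The function $\varphi$ is concave, peaks at $p_*=m^{-1/(m-1)}$, and is negative beyond $1$. The maximizing speed is $\eta_1$ for $s\le p_*/\eta_1$, is $\eta_0$ for $s\ge p_*/\eta_0$, and is $p_*/s$ in between. Therefore
$$\bar c^{\frac1{m-1}}\Delta(U_c)=\int_0^1\frac{\varphi(p)}p\,dp+\varphi(p_*)\ln\Lambda=\frac{m-1}m(1+p_*\ln\Lambda).$$
Equivalently,
$$\Delta(U_c)=b_0\Big(\frac{c_*}{c}\Big)^{\frac1{m-1}}(1+p_*\ln\Lambda)=\gamma_0\big(p_*^{-1}+\ln\Lambda\big).$$
The case $\Lambda=1$ is that of a known speed bound. Both claims now follow from (i).

**Part (iv).** By (7), $\Delta(CU)=C^{-1/(m-1)}\Delta(U)$. Combine this with (i) and Lemma 1(ii), noting that $g$ is bounded on $[0,1]$. ∎

## Appendix D: Proof of Theorem 4

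**Lower bound.** Fix $T$ and a finite $S\subset E$, and take $d=0$. Let the evader run along a ray at the speed $\lambda(t)$ of Appendix A. By Lemma 2 and (5), its distance from the pursuer at time $T$ is at least $\Phi_S(T)$. The supremum over $S$ and $T$ is $\Delta(U)$.

**Upper bound.** Assume $\Delta(U)<\infty$. First let
$$\dot\xi=\mathcal N(x_e-\xi),\qquad\xi(0)=x_e(0).$$
By Lemma 4(i), $\|x_e-\xi\|<\varepsilon$ and $\|\dot\xi\|\le\eta$. The velocity $\dot\xi$ is known to the pursuer.

We split this velocity into layers and smooth each layer on its own time scale. For $0<s\in E$, let $\chi_{s,0}=\dot\xi/\|\dot\xi\|$ when $\|\dot\xi\|>s$, and let $\chi_{s,0}=0$ otherwise. Then $\dot\xi=\int_E\chi_{s,0}\,ds$. For $1\le i\le m-1$, set
$$2\bar g(s)\,\dot\chi_{s,i}=\chi_{s,i-1}-\chi_{s,i},\qquad\chi_{s,i}(0)=0.$$
Here $0<\bar g(s)<\infty$ by Lemma 1(ii). All these signals have norm at most $1$, and they vanish for $s\ge\eta$. By induction, $\|\chi_{s,i}^{(j)}\|\le\bar g(s)^{-j}$ for $j\le i$.

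Define $\dot x_v=\int_E\chi_{s,m-1}\,ds$ with $x_v(0)=x_e(0)$. This trajectory starts at rest and has speed at most $\eta$. For $0<s\le\eta$ we have $\bar g(s)^{m-1}\ge\eta/U(\eta)$. We may therefore differentiate under the integral, and
$$\|x_v^{(m)}\|\le\int_0^\eta\bar g(s)^{1-m}\,ds\le U(\eta).$$
Summing the filter equations and integrating gives
$$\xi-x_v=\int_E2\bar g(s)\sum_{i=1}^{m-1}\chi_{s,i}\,ds.$$
By Lemma 1(ii), its norm is at most $2(m-1)\bar I\le8\Delta(U)$.

Finally, run this construction for the budget $(1-\varepsilon')U$, and follow $x_v$ by Lemma 4(ii) with $3^m\varepsilon\le\varepsilon'U(0)$. The resulting policy respects $U$. Its speed is at most $\eta+2\varepsilon$, and its error is at most $8(1-\varepsilon')^{-1/(m-1)}\Delta(U)+2\varepsilon$. Both $\varepsilon'$ and $\varepsilon$ may be taken arbitrarily small. ∎

## Appendix E: Proof of Theorem 5

Let $\nu$ be the direction of $x_p(0)-x_o(0)$.

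**Part (i).** Take $d=0$ and a policy that respects $U$. Move the obstacle along $\nu$ in $N$ stages, each of length $(b_0+\delta)/N\le2\sigma$. Stage $j$ occupies $[t_{j-1},t_j]$ and has speed $\lambda_j$. Report $y=x_o-\sigma\nu$.

On $[0,t_j]$, this record stays within $\sigma$ of the path $x_o(\min\{t,t_{j-1}\})$, whose speed is at most $\lambda_{j-1}$. Lemma 2 gives $\|u_p\|\le U(\lambda_{j-1})$ during stage $j$. Since $t_N-t_{j-1}\le(b_0+\delta)/\lambda_j$, equation (5) yields
$$\|x_p(t_N)-x_p(0)\|\le\sum_{j=1}^N\frac{U(\lambda_{j-1})(b_0+\delta)^m}{m!\,\lambda_j^m}\le\frac{\delta}{m!}<\delta.$$
At time $t_N$, the obstacle's center is at distance $r_o-\delta$ from $x_p(0)$. A collision follows.

**Part (ii).** Put
$$X=\nu^\top(x_o-x_o(0)),\qquad Y=\nu^\top(y-x_o(0))+\sigma, \tag{15}$$
so that $X\le Y\le X+2\sigma$. The pursuer computes
$$Y_j(t)=\min\Big\{\lambda_jt,\ \min_{0\le s\le t}[Y(s)+\lambda_j(t-s)]\Big\},\qquad\hat X=\max_{1\le j\le N}\{Y_j+2\sigma(N-j)\}.$$
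Each $Y_j$ is continuous, starts at $0$, increases at rate at most $\lambda_j$, and satisfies $Y_j\le X+2\sigma$. If $\eta\le\lambda_j$, then also $Y_j\ge X$. In particular, $\hat X\ge Y_N\ge X$ and $\hat X(0)=2\sigma(N-1)$.

Let $j=j(\eta)\ge1$ be the least index with $\eta\le\lambda_j$. For $i>j$,
$$Y_i+2\sigma(N-i)\le X+2\sigma(N-j)\le Y_j+2\sigma(N-j).$$
Only indices up to $j$ matter in the maximum. Hence $\hat X$ increases at rate at most $\lambda_j$.

Now apply the safeguard (9), with $u_n=0$, to the virtual obstacle $x_o(0)+\hat X\nu$ and the budget $\hat U(\eta)=C_2\lambda_{j(\eta)}^m$. The virtual gap is $b_1$, while
$$\Delta(\hat U)\le\sum_{j=1}^N\int_0^\infty\big(\lambda_j-\kappa(\tau)C_2\lambda_j^m\big)_+d\tau=\frac{m-1}m\,b_1<b_1.$$
Choose $\mu(h_\nu(0))\le\hat U(0)$. Theorem 2 applies with $\lambda_j$ in (10), and it gives safety because $\hat X\ge X$. The input is at most $C_2\lambda_j^m+\|d\|_\infty$. Since $C_2\lambda_j^m\le U(\lambda_{j-1})\le U(\eta)$, the policy respects $U$.

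**Part (iii).** If $E=[0,\infty)$, take any $N>b_0/(2\sigma)$ and choose $\lambda_1,\dots,\lambda_N$ successively so large that (i) applies.

For (13), both $2\sigma N>b_0$ and $b_1>0$ hold. Take $\lambda_j=\eta_0\Lambda^{j/N}$ for $j\ge1$. Then $U_c(\lambda_{j-1})=c\Lambda^{-m/N}\lambda_j^m$ for every $j$. Parts (i) and (ii) give the two inequalities. ∎

## Appendix F: Proof of Theorem 6

Write $\gamma=\gamma_\sigma$ and $\bar c=c/(m-1)!$, and let
$$J(a,\omega)=\frac{2\sigma+(e^a-1)\omega}{a}-\bar c\,\omega^m.$$
Then $\max_{\omega\ge0}J(a,\omega)$ is the expression in braces in (14). It is smooth in $a$ and tends to infinity at both ends of $(0,\infty)$. Fix a minimizer $a$ and the corresponding maximizer $\omega>0$.

Both partial derivatives of $J$ vanish at $(a,\omega)$, and $J$ is convex in its first argument. Hence $a$ minimizes $J(\cdot,\omega)$. The number $\alpha=\gamma+\bar c\,\omega^m$ therefore satisfies $\alpha>\omega$ and
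$$\alpha a'\le2\sigma+(e^{a'}-1)\omega\qquad\text{for all }a'\ge0. \tag{16}$$

**Lower bound.** We show that $U_c$ is infeasible if $b_0<\gamma\ln(\Lambda\omega/\alpha)$. In that case $\Lambda>\alpha/\omega$. Put $\tau(t)=\omega/\eta_0-t$, define $T>0$ by $\tau(T)=\alpha/\eta_1$, and let
$$Z(t)=\alpha\ln\frac{\tau(0)}{\tau(t)}.$$
On $[0,T]$ we have $\dot Z=\alpha/\tau\le\eta_1$.

Every path with $\|\dot x_o\|\le\dot Z$ has the form $x_o=\Gamma(Z)$, where $\Gamma$ is $1$-Lipschitz and equals $x_o(0)$ on $(-\infty,0]$. Report $y=\Gamma(Z-\sigma)$. This record is admissible and depends causally on the path.

Fix $t\le T$, and put $\eta=\omega/\tau(t)\in[\eta_0,\eta_1]$. For $s\le s'\le t$, apply (16) with $e^{a'}=\tau(s)/\tau(s')$ to obtain
$$0\le Z(s')-Z(s)\le2\sigma+\eta\,(s'-s).$$
The function $\tilde Z(s')=\min_{0\le s\le t}\{Z(s)+\eta|s'-s|\}$ is $\eta$-Lipschitz and starts at $0$. By the last display, it lies between $Z-2\sigma$ and $Z$ on $[0,t]$. The obstacle $\Gamma(\tilde Z)$ thus explains the record on $[0,t]$.

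For $d=0$, Lemma 2 and continuity of $\tau$ now give $\|u_p(t)\|\le F(t):=c(\omega/\tau(t))^m$ a.e. Since $T-t\le\tau(t)$,
$$\dot Z(t)-\kappa(T-t)F(t)\ge\frac{\alpha-\bar c\,\omega^m}{\tau(t)}=\frac{\gamma}{\tau(t)}.$$
In Lemma 3 with $\lambda=\dot Z$, we therefore have $R\ge r_o$ and $R(0)\ge r_o+\gamma\ln(\Lambda\omega/\alpha)>r_o+b_0$. A collision can be forced.

**Upper bound.** Use $\nu$, $X$ and $Y$ from Appendix E and (15). Let $\hat\eta(t)$ be the least number not below $\eta_0$ such that
$$Y(s')-Y(s)\le2\sigma+\hat\eta(t)(s'-s)\qquad(0\le s\le s'\le t).$$
This function is causal and nondecreasing, and $\hat\eta\le\max\{\eta,\eta_0\}$. Let a virtual pursuer obey $x_v^{(m)}=c\hat\eta^m\nu$. Its input is at most $U_c(\eta)$.

Fix $T>0$ and put $\tau_*=\omega/\eta_1$. For a shift $\phi\in[0,1)$ and $i\ge0$, let $\tau_i=\tau_*e^{a(i+\phi)}$ and $t_i=(T-\tau_i)_+$. We have $X(T)\le Y(t_0)+\omega e^a$ and $Y(0)\le2\sigma$. Telescoping $Y$ over the points $t_i$ gives
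$$X(T)\le\omega e^a+2\sigma+\sum_{\tau_i<T}\big[2\sigma+(e^a-1)\tau_i\,\hat\eta(T-\tau_i)\big].$$

We average over $\phi$, as is standard for geometric grids in online algorithms. The sum becomes an integral against $d\tau/(a\tau)$ over $\tau_*\le\tau\le T$. The virtual pursuer advances by $\int_0^T\kappa(\tau)\,c\,\hat\eta(T-\tau)^m d\tau$. The gap lost along $\nu$ at time $T$ is thus at most
$$\omega e^a+2\sigma+\int_{\tau_*\le\tau\le T}J\big(a,\tau\hat\eta(T-\tau)\big)\frac{d\tau}{\tau}.$$

The concave function $J(a,\cdot)$ is at most $\gamma$, and it is negative beyond its positive root $\omega_+>\omega$. Since $\hat\eta\ge\eta_0$, the integrand is negative for $\tau>\omega_+/\eta_0$. For every $T$, the loss is therefore at most
$$\omega e^a+2\sigma+\gamma\ln(\Lambda\omega_+/\omega). \tag{17}$$

Let $b_0$ exceed (17). Replace $c$ by $(1-\varepsilon')c$ in the virtual input, keeping $a$ and $\omega$ fixed. The maximum and the root of $J(a,\cdot)$ vary continuously with $\varepsilon'$, so a uniformly positive gap remains for small $\varepsilon'$. Following $x_v$ by Lemma 4(ii), with $\varepsilon$ small enough, gives a safe policy that respects $U_c$.

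The numbers $a$, $\omega$, $\omega_+$ and $\alpha$ depend only on $m$, $c$ and $\sigma$. The two bounds therefore determine a suitable $A$. ∎
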